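# Three Principles That Determine the Well-Founded Semantics of Finite-Valued, Conjunctive and Threshold Fuzzy Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-founded and stable semantics were defined separately for crisp, paraconsistent and fuzzy logic programs, and many of these definitions later proved to be instances of approximation fixpoint theory (AFT). We show that three principles leave no other choice of well-founded semantics. Equivalent programs have the same meaning. An explicitly defined atom receives the bounds of its definition. Invariants of rule application that are closed under joins and meets hold in the result. For extended fuzzy logic programs with an arbitrary negator, the well-founded fixpoint is the only assignment of one ordered pair of bounds to each program that obeys these principles. We prove this for finite lattices with meet, join and all constants, for complete lattices with meet, thresholds and all constants, and for chains with conjunctive connectives. In the same languages, a weaker invariance principle makes the fixpoints of the stable approximator the largest possible semantics. Uniqueness extends to Łukasiewicz programs with rational constants, and fails once the arithmetic mean is added. We also prove a uniqueness theorem for the class of all symmetric approximators.

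## 1 Introduction

The stable [13] and well-founded [25] semantics are the two standard readings of negation in logic programming. Both have been carried over to richer languages many times, for instance to programs with strong negation and contradictory information [22, 23] and to programs with degrees of truth [19].

Kettmann, Strass, Heyninck and Spaans [17] recently brought much of this work under one roof. They consider programs with weak and strong negation over an arbitrary complete lattice, with arbitrary monotone connectives and negators that need not be involutive. To each program they attach one approximator, and they recover a range of earlier semantics from it by the standard constructions of approximation fixpoint theory (AFT) [9].

Such reconstructions are proved one semantics at a time. They show that different authors arrived at the same place, but not whether they had to. AFT itself makes choices: it takes least fixpoints in the truth order, and then a least fixpoint in the precision order. The same operator supports many other constructions. For a new language, such as fuzzy programs with two negations, there may be no earlier semantics against which to test these choices.

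We derive the choices from three principles.

- **Equivalence.** Programs whose reducts have the same models have the same semantics.
- **Definitions.** A new atom that abbreviates a formula gets the bounds of that formula and disturbs nothing else.
- **Invariance.** A property of interpretations that is preserved by rule application, joins and meets holds of both bounds.

None of them asks for a fixpoint, a minimal model or least precision. Invariance treats truth and falsity alike, and every construction built from rule application by joins, meets, and least and greatest fixpoints satisfies it.

Our main result (Theorem 2) is that the well-founded fixpoint is the only way to assign one ordered pair of bounds to every program in accordance with these principles. It holds for every negator in each of three kinds of language:

1. finite lattices with meet, join, all constants and arbitrary further connectives;
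2. complete lattices with meet, thresholds, all constants and arbitrary further connectives;
3. chains with conjunctive connectives, which covers crisp programs and programs over any t-norms.

The classical axiomatic treatments describe the crisp well-founded semantics as the *weakest* one with certain properties [4, 11]. Our characterization needs no such clause, so it also excludes all more precise semantics. On the way we derive the stable approximator from a weak form of invariance (Theorem 1). Two further theorems concern symmetric approximators in general. The well-founded fixpoint is the only choice of an ordered fixpoint that respects equivalence and homomorphisms (Theorem 3). It is also the only extension of its own two-valued case that respects homomorphisms (Theorem 4).

Section 2 fixes notation and Section 3 states the principles. Sections 4 to 6 prove the characterizations. Section 7 draws consequences and shows that the hypotheses are needed, and Section 8 discusses related work.

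## 2 Background

### 2.1 Approximation Fixpoint Theory (AFT)

Let $(K,\le)$ be a complete lattice with least element $0$ and greatest element $1$. A monotone $f\colon K\to K$ has a least fixpoint $\mathrm{lfp}(f)$, which is also the least $x$ with $f(x)\le x$. It is reached by transfinite iteration from $0$, taking joins at limits. Dually, $\mathrm{gfp}(f)$ is reached from $1$ by taking meets. We write ${\downarrow}u=\{x\mid x\le u\}$ and ${\uparrow}u=\{x\mid x\ge u\}$.

A pair $(x,y)$ is *ordered* if $x\le y$. The *precision order* is given by $(x,y)\le_p(x',y')$ iff $x\le x'$ and $y'\le y$.

A *system* $(K,T)$ consists of a complete lattice and a map $T\colon K^2\to K$ that is monotone in its first argument and antimonotone in its second. Systems correspond exactly to the symmetric approximators of [9], via
$$\mathcal T(x,y)=(T(x,y),T(y,x)).$$
The *Kripke–Kleene fixpoint* is the $\le_p$-least fixpoint of $\mathcal T$.

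The map $\Gamma(y)=\mathrm{lfp}(T(\cdot,y))$ is antimonotone. A *stable pair* is a fixpoint of the stable approximator, that is, a pair with $x=\Gamma(y)$ and $y=\Gamma(x)$. We call $x$ a *stable model* if $(x,x)$ is a stable pair. The *well-founded fixpoint* is the ordered stable pair
$$(W^-,W^+)=(\mathrm{lfp}(\Gamma^2),\mathrm{gfp}(\Gamma^2)).$$
Both components of any stable pair are fixpoints of $\Gamma^2$, so they lie between $W^-$ and $W^+$.

### 2.2 Extended Fuzzy Logic Programs

We use the syntax of [17]. A *language* consists of

- a complete lattice $V$ of truth values with $0\ne1$;
- a set $V'\subseteq V$ of constants containing $0$ and $1$;
- a family $\mathcal F$ of finitary connectives, each monotone in every argument;
- an antimonotone negator ${\sim}\colon V\to V$ with ${\sim}0=1$ and ${\sim}1=0$.

We identify symbols with their truth functions. Unlike [17], we do not require $V'$ to be computable.

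For a finite set $\Pi$ of atoms, the *literals* are $p$ and $\neg p$ with $p\in\Pi$. *Formulas* are built with the connectives from constants, literals $\ell$ and default literals ${\sim}\ell$. An occurrence of a literal is *plain* if it is not under $\sim$. A *default formula* has no plain occurrences. A *program* $P$ over $\Pi$ is a finite set of rules $\ell\leftarrow B$, where $B$ is a formula. The alphabet $\Pi$ is part of the program, and fresh atoms are always available.

A paraconsistent interpretation gives each atom a degree of truth and a degree of falsity. We treat it as a map from literals to $V$. These maps, ordered pointwise, form a complete lattice $\mathcal I$. In [17] the truth function of $\neg$ serves only to define consistency, and it plays no part in the operator.

Let $[\![B]\!](I,J)$ be the value of $B$ when plain occurrences of $\ell$ are read as $I(\ell)$ and ${\sim}\ell$ is read as ${\sim}J(\ell)$. For default formulas we write $[\![B]\!](J)$. Set
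$$T_P(I,J)(\ell)=\bigvee\{[\![B]\!](I,J)\mid \ell\leftarrow B\in P\}.$$
Thus $T_P(\cdot,J)$ is the consequence operator of the reduct of $P$ by $J$. The system $(\mathcal I,T_P)$ is the approximator of [17], and all notions of Section 2.1 apply to $P$ through it. By monotonicity of the connectives,
$$T_P(I,J)\le T_P(I',J')\quad\text{if } I\le I' \text{ and } {\sim}J(\ell)\le{\sim}J'(\ell)\text{ for all }\ell. \tag{1}$$

## 3 Three Principles for Semantics

A *semantics* $S$ for a language assigns to every program $P$ a set $S(P)$ of pairs $(L,U)$ of interpretations, read as lower and upper bounds. It is *single-valued* if each $S(P)$ consists of exactly one pair, and that pair is ordered.

**Definition 1 (Equivalence).** Two systems $(K,T)$ and $(K,T')$ are *equivalent* if, for all $x,y$, we have $T(x,y)\le x$ iff $T'(x,y)\le x$. Programs over the same alphabet are equivalent if their systems are. A semantics satisfies **(E)** if $S(P)=S(Q)$ for all equivalent $P$ and $Q$.

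Equivalence treats default literals as opaque inputs, so (E) assumes no logical law for negation. Adding a rule $\ell\leftarrow\ell$ preserves equivalence. Equivalent systems have the same $\Gamma$.

**Definition 2 (Definitions).** Let $P$ be a program over $\Pi$, let $q\notin\Pi$, and let $B_1,\dots,B_k$ with $k\ge0$ be formulas over $\Pi$. Write $P[q]$ for $P\cup\{q\leftarrow B_1,\dots,q\leftarrow B_k\}$ over $\Pi\cup\{q\}$. The *extension* of a pair $(L,U)$ over $\Pi$ is given by
$$L(q)=\bigvee_i[\![B_i]\!](L,U),\qquad U(q)=\bigvee_i[\![B_i]\!](U,L),\qquad L(\neg q)=U(\neg q)=0.$$
A semantics satisfies **(D)** if the extension of every pair in $S(P)$ belongs to $S(P[q])$.

The atom $q$ occurs in no body. So (D) says that queries are answered by evaluating formulas on intervals, and says nothing about recursion.

**Definition 3 (Invariance).** Let $(K,T)$ be a system. A set $R\subseteq K$ is *closed* if it is closed under arbitrary joins and meets, including the empty ones. A closed set $R$ is

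- an *invariant* if $T(x,y)\in R$ for all $x,y\in R$;
- a *reduct invariant* if $T(x,y)\in R$ for all $x\in R$ and all $y\in K$.

A semantics satisfies **(I)** if $S(P)\subseteq R^2$ for every invariant $R$ of $P$. It satisfies the weaker principle **(I⁻)** if this holds for every reduct invariant.

We often use that every set ${\downarrow}u\cup{\uparrow}v$ is closed. Indeed, a join of its members lies below $u$ if all of them do, and above $v$ otherwise. Meets are dual.

**Example 1.** For $\{p\leftarrow{\sim}r,\ r\leftarrow{\sim}p\}$, the set $\{I\mid I(p)=I(r)\}$ is an invariant but not a reduct invariant. So (I) forbids breaking the tie between $p$ and $r$, while (I⁻) allows it.

**Example 2.** Let $P=\{p\leftarrow r,\ r\leftarrow p\}$, and define $q$ by no rules. By (D), both bounds of $q$ are $0$. By (E), this remains so after adding $q\leftarrow q$. The resulting program has the reduct invariant $\{I\mid I(p)\le I(q)\text{ and }I(r)\le I(q)\}$. Hence (I⁻) makes $p$ and $r$ false.

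If a monotone $f$ maps a closed set $R$ into itself, then transfinite induction gives $\mathrm{lfp}(f),\mathrm{gfp}(f)\in R$. Consequently, every expression built from $T$ by joins, meets and nested fixpoints of monotone maps has its value in every invariant. In this sense (I) holds for all semantics that are constructed from the operator alone.

**Proposition 1.** *In every language:*

1. *the semantics of all stable pairs satisfies (E), (D) and (I⁻);*
2. *the well-founded semantics satisfies (E), (D) and (I);*
3. *the Kripke–Kleene semantics satisfies (D) and (I).*

*Proof.* Stable pairs and the well-founded fixpoint depend only on $\Gamma$, which gives (E).

A reduct invariant contains $\Gamma(J)$ for every $J$, which gives (I⁻) for stable pairs. An invariant $R$ is mapped into itself by $\Gamma$, so it contains $W^-$ and $W^+$. The iteration of $\mathcal T$ from $(0,1)$ also stays in $R^2$. This gives (I) in items 2 and 3.

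For (D), note that $T_{P[q]}$ depends only on the old literals and agrees with $T_P$ on them. Hence $\Gamma_{P[q]}(J)$ agrees with $\Gamma_P(J)$ on the old literals, maps $\neg q$ to $0$, and satisfies
$$\Gamma_{P[q]}(J)(q)=\bigvee_i[\![B_i]\!](\Gamma_P(J),J). \tag{2}$$
So the stable pairs of $P[q]$ are exactly the extensions of those of $P$. The same holds for fixpoints of the approximator. Extension preserves $\le_p$, so least elements correspond. ∎

The converse results need some expressive power in the language, or a restriction on it. For $c\in V$, define the *thresholds* $\trianglerighteq_c$ and $\triangleright_c$ by $\trianglerighteq_c(x)=1$ if $x\ge c$ and $\triangleright_c(x)=1$ if $x\not\le c$, with value $0$ otherwise. The first kind is used in [17] to translate annotated rules. A connective $f$ is *conjunctive* if $f(x_1,\dots,x_n)\le x_i$ for all $i$. All t-norms are conjunctive.

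**Definition 4.** A language is *admissible* if one of the following holds.

- **(A1)** $V$ is finite, $V'=V$, and $\wedge,\vee\in\mathcal F$.
- **(A2)** $V'=V$, and $\mathcal F$ contains $\wedge$ and all thresholds.
- **(A3)** $V$ is a chain, and every connective is conjunctive.

Here $\wedge$ and $\vee$ are the lattice operations. The *crisp language*, with $V=\{0,1\}$ and $\mathcal F=\{\wedge\}$, satisfies (A3).

## 4 Characterizations: Stable Semantics

We first show that selected pairs are fixpoints of the approximator.

**Lemma 1.** *In any language, if $S$ satisfies (D) and (I⁻), then every $(L,U)\in S(P)$ satisfies $L=T_P(L,U)$ and $U=T_P(U,L)$.*

*Proof.* Fix a literal $\ell$ and define $q$ by the bodies of the rules for $\ell$. Then $\{I\mid I(q)=I(\ell)\}$ is a reduct invariant of $P[q]$. So the extension of $(L,U)$ satisfies $L(\ell)=L(q)=T_P(L,U)(\ell)$ and $U(\ell)=U(q)=T_P(U,L)(\ell)$. ∎

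To exclude fixpoints that are too large, we generalize Example 2. The new atom will record whether the default literals have ever permitted a rule to exceed a bound $N$. In case (A1) there are no thresholds to detect this, and we have to build a substitute.

**Lemma 2.** *Assume (A1) or (A2). Let $T_P(M,U)=M$ and $M<L$. Then there are truth values $a<b$, an interpretation $N$ with $L\not\le N$, and default formulas $B_1,\dots,B_k$ such that $\beta(J)=\bigvee_i[\![B_i]\!](J)$ satisfies:*

1. *$\beta(U)=a$;*
2. *for every $J$, we have $T_P(N,J)\le N$ or $\beta(J)=b$.*

*Proof.* *Case (A2).* Take $a=0$, $b=1$, $N=M$, and the formulas $\triangleright_{{\sim}U(\ell)}({\sim}\ell)$ for all literals $\ell$. Then $\beta(U)=0$. If $\beta(J)\ne1$, then ${\sim}J(\ell)\le{\sim}U(\ell)$ for all $\ell$, so (1) gives $T_P(M,J)\le T_P(M,U)=M$.

*Case (A1).* Choose $\ell_0$ with $M(\ell_0)<L(\ell_0)$. Let $a=M(\ell_0)$, and let $b\le L(\ell_0)$ be an upper cover of $a$.

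Let $\mathcal G$ be the set of functions $\mathcal I\to\{a,b\}$ that are defined by $\sim$-free formulas and send $M$ to $a$. The formula $(\ell_0\vee a)\wedge b$ defines such a function, because no value lies strictly between $a$ and $b$. This function sends $L$ to $b$. The set $\mathcal G$ is finite and closed under $\vee$, so it has a greatest member $g$. Put
$$X=\{I\mid g(I)=a\}.$$
Then $X$ is downward closed, $M\in X$ and $L\notin X$.

Suppose that $\varphi\colon\mathcal I\to\mathcal I$ is defined componentwise by $\sim$-free formulas. If $\varphi(M)\in X$, then $g\circ\varphi\in\mathcal G$, and so $g\circ\varphi\le g$. Hence
$$\varphi(M)\in X\quad\text{implies}\quad\varphi(X)\subseteq X. \tag{3}$$
We apply (3) three times, using that all constants are available.

- With $\varphi=M\vee(\cdot)$, we get $M\vee I\in X$ for every $I\in X$.
- So (3) applies to $\varphi=I\vee(\cdot)$ for every $I\in X$, and $X$ is closed under binary joins. Thus $X={\downarrow}N$ for some $N$, and $L\not\le N$.
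- With $\varphi=T_P(\cdot,U)$, we get $T_P(N,U)\le N$.

The function $\beta(J)=g(T_P(N,J))$ is defined by a default formula. To obtain it, replace each literal in a formula for $g$ by the join of the bodies of its rules, and in these bodies replace plain occurrences by their values under $N$. Now $\beta(J)=a$ if $T_P(N,J)\le N$, and $\beta(J)=b$ otherwise. Both claims follow. ∎

In case (A3) we use the external support of a set of literals instead, an idea taken from loop formulas [15, 18].

**Theorem 1.** *In an admissible language, a semantics satisfying (E), (D) and (I⁻) selects only stable pairs. Hence the semantics of all stable pairs is the largest one satisfying these principles.*

*Proof.* Let $(L,U)\in S(P)$ and $M=\Gamma(U)$. By Lemma 1, $M\le L$. Suppose that $M<L$.

For any definition of a fresh atom $q$, the program $Q=P[q]\cup\{q\leftarrow q\}$ is equivalent to $P[q]$. So (D), (E) and (I⁻) yield:
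$$\text{the extension of }L\text{ lies in every reduct invariant of }Q. \tag{4}$$

*Cases (A1) and (A2).* Define $q$ by the formulas of Lemma 2. Let $R$ consist of all $I$ that are below $N$ on the old literals or satisfy $I(q)\ge b$. This set has the form ${\downarrow}u\cup{\uparrow}v$, so it is closed.

Let $I\in R$ and let $J$ be arbitrary. If $I(q)\ge b$ or $\beta(J)=b$, then $T_Q(I,J)(q)\ge b$. Otherwise, on the old literals, $T_Q(I,J)\le T_P(N,J)\le N$. So $R$ is a reduct invariant. But $L\not\le N$ and $L(q)=\beta(U)=a<b$, which contradicts (4).

*Case (A3).* Put
$$\theta=\max\{L(\ell)\mid L(\ell)>M(\ell)\},\qquad Z=\{\ell\mid L(\ell)=\theta>M(\ell)\}.$$
Call a rule *external* if its head is in $Z$ and its body has no plain occurrence of a member of $Z$. Define $q$ by the bodies of the external rules, and consider the closed set
$$R=\{I\mid I(\ell)\le I(q)\text{ for all }\ell\in Z\}.$$

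Let $I\in R$, let $J$ be arbitrary, and take a rule with head in $Z$ and body $B$. If it is external, then $[\![B]\!](I,J)\le T_Q(I,J)(q)$. If not, some $\ell'\in Z$ occurs plainly in $B$, and conjunctivity gives
$$[\![B]\!](I,J)\le I(\ell')\le I(q)\le T_Q(I,J)(q).$$
So $R$ is a reduct invariant, and (4) gives $L(q)\ge\theta>0$.

Since $V$ is a chain and $P$ is finite, some external rule $\ell\leftarrow B$ has $[\![B]\!](L,U)\ge\theta$. Every literal $\ell'$ occurring plainly in $B$ has $L(\ell')\ge\theta$ and lies outside $Z$. By the choice of $\theta$, this forces $L(\ell')=M(\ell')$. Therefore
$$\theta\le[\![B]\!](M,U)\le M(\ell)<\theta,$$
a contradiction.

In all cases $L=\Gamma(U)$. The argument did not use $L\le U$, and (D) and (I⁻) treat the two bounds symmetrically. Exchanging their roles gives $U=\Gamma(L)$. The last claim follows from Proposition 1. ∎

## 5 Characterizations: Well-Founded Semantics

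It remains to single out one stable pair. We show that every program has an equivalent form in which rule application jumps over everything strictly between $W^-$ and $W^+$.

**Lemma 3.** *Let $(K,T^*)$ be equivalent to a system $(K,T)$ with well-founded fixpoint $(W^-,W^+)$. Suppose that, for all $x$ and $y$,*
$$T^*(x,y)\ge x,\qquad\text{and}\qquad T^*(x,y)\ge W^+\ \text{ if }y\le W^-. \tag{5}$$
*Then ${\downarrow}W^-\cup{\uparrow}W^+$ is an invariant of $T^*$.*

*Proof.* The set is closed. Let $x$ and $y$ belong to it. If $x\ge W^+$ or $y\le W^-$, then $T^*(x,y)\ge W^+$ by (5). Otherwise $x\le W^-$ and $y\ge W^+$, so
$$T^*(x,y)\le T^*(W^-,W^+)\le W^-.$$
The last step follows from $T(W^-,W^+)=W^-$ by equivalence. ∎

To obtain (5) within the language, we add rules whose bodies are default formulas. For crisp programs, such unfoldings go back to Dung and Kanchanasut [12].

**Lemma 4.** *In an admissible language, every program $P$ is equivalent to a program $P^*$ whose system satisfies (5).*

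*Proof.* Call a default formula $B$ *sound for $\ell$* if $[\![B]\!](J)\le\Gamma(J)(\ell)$ for all $J$. For each literal $\ell$ we will find a sound $B_\ell$ with $[\![B_\ell]\!](W^-)=W^+(\ell)$. Then we let $P^*$ be $P$ together with all rules $\ell\leftarrow\ell$ and $\ell\leftarrow B_\ell$.

This suffices. If $T_P(I,J)\le I$, then $\Gamma(J)\le I$, so $T_{P^*}(I,J)\le I$ by soundness. The converse holds because $P\subseteq P^*$. Property (5) holds because $[\![B_\ell]\!]$ is antimonotone.

*Case (A1).* Let $B^0_\ell=0$. Let $B^{k+1}_\ell$ be the join of the bodies of the rules for $\ell$, with each plain occurrence of a literal $\ell'$ replaced by $B^k_{\ell'}$. These formulas compute the $k$-th iterate of $T_P(\cdot,J)$ from $0$, so they are sound. Since $\mathcal I$ is finite, for large $k$ their values at $W^-$ are those of $\Gamma(W^-)=W^+$.

*Case (A2).* Take
$$B_\ell=W^+(\ell)\wedge\bigwedge_{\ell'}\trianglerighteq_{{\sim}W^-(\ell')}({\sim}\ell').$$
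Its value at $J$ is $W^+(\ell)$ if ${\sim}J(\ell')\ge{\sim}W^-(\ell')$ for all $\ell'$, and $0$ otherwise. In the first case (1) gives $\Gamma(J)\ge\Gamma(W^-)=W^+$. So $B_\ell$ is sound and has the required value at $W^-$.

*Case (A3).* A *derivation* of $\ell$ is a finite tree formed from a rule $\ell\leftarrow B$ and, for each plain occurrence of a literal $\ell'$ in $B$, a derivation of $\ell'$. Substituting along the tree gives a default formula, which is sound for $\ell$ by induction. The *value* of a derivation is the value of this formula at $W^-$.

By conjunctivity, the value of a derivation is at most that of any subderivation. So if a literal is derived twice on one branch, replacing the outer subderivation by the inner one does not lower the total value. There are only finitely many derivations without such repetitions. As $V$ is a chain, every literal that has a derivation has one of greatest value $G(\ell)$. Let $B_\ell$ be its formula. For the other literals put $B_\ell=0$ and $G(\ell)=0$.

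We claim that $T_P(G,W^-)\le G$. Take a rule $\ell\leftarrow B$. If a literal without a derivation occurs plainly in $B$, then $[\![B]\!](G,W^-)=0$. Otherwise, substituting best derivations gives a derivation of $\ell$ with value $[\![B]\!](G,W^-)$, and this is at most $G(\ell)$. Hence $W^+=\Gamma(W^-)\le G$, and soundness gives equality. ∎

**Theorem 2.** *In an admissible language, a semantics satisfying (E), (D) and (I) selects no pairs other than $(W^-,W^+)$ and $(W^+,W^-)$. The well-founded semantics is the only single-valued semantics satisfying these principles.*

*Proof.* Let $(L,U)\in S(P)$. By Theorem 1 it is a stable pair, so $W^-\le L\le W^+$ and $U=\Gamma(L)$. By (E), it also belongs to $S(P^*)$ for the program of Lemma 4. Lemma 3 and (I) give $L\le W^-$ or $L\ge W^+$. So $(L,U)$ is $(W^-,W^+)$ or $(W^+,W^-)$. The second pair is ordered only when it equals the first. Conversely, the well-founded semantics satisfies the principles by Proposition 1. ∎

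In the crisp language, this characterizes Sakama's paraconsistent well-founded semantics [22], by the reconstruction in [17]. The proofs treat literals as unrelated symbols, so they also apply to programs without strong negation. They thus characterize the original semantics of [25] as well.

The theorem extends to some further infinite languages. Call a language *locally finite* if every finite set of constants lies in a finite $V_0\subseteq V'$ that contains $0$ and $1$ and is closed under $\sim$ and all connectives. The main example is the *Łukasiewicz language* on $[0,1]$. It has rational constants, ${\sim}x=1-x$, and the connectives $\min$, $\max$, $x\otimes y=\max(0,x+y-1)$ and $x\oplus y=\min(1,x+y)$. There one takes $V_0=\{0,1/n,\dots,1\}$ for a common denominator $n$.

**Corollary 1.** *Theorem 2 also holds for locally finite languages containing $\wedge$ and $\vee$.*

*Proof.* Choose $V_0$ for the constants of $P$. The $V_0$-valued interpretations form an invariant of every program with constants in $V_0$. So $L$, $U$, $\Gamma(L)$, $\Gamma(U)$, $W^-$ and $W^+$ are $V_0$-valued for every $(L,U)\in S(P)$.

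Apply Lemma 2 in the finite language on $V_0$. In the proof of Theorem 1, keep only the $V_0$-valued members of $R$. They form an invariant of $Q$, so (I) gives the same contradiction, and $(L,U)$ is a stable pair.

The formulas $B^k_\ell$ of Lemma 4 are sound over all of $V$. At $W^-$ they reach $W^+$ after finitely many steps, since the iteration stays $V_0$-valued. The proof of Theorem 2 now applies. ∎

## 6 Characterizations: Symmetric Approximators

The argument does not depend on the syntax of programs. A *selector* $\sigma$ assigns to every system $(K,T)$ one pair $\sigma(T)\in K^2$. A *homomorphism* from $(K,T)$ to $(K',T')$ is a map $h$ that preserves all joins and meets and satisfies $h(T(x,y))=T'(h(x),h(y))$.

**Definition 5.** A selector is *natural* if, for every such $h$, the equation $\sigma(T)=(x,y)$ implies $\sigma(T')=(h(x),h(y))$.

Naturality says that the result does not depend on how interpretations are represented. It implies (I), because an invariant is itself a system and its inclusion is a homomorphism.

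**Theorem 3.** *The well-founded fixpoint is the only natural selector that satisfies (E) and always picks an ordered fixpoint of the approximator.*

*Proof.* Homomorphisms commute with transfinite iteration, and so with $\Gamma$, $\mathrm{lfp}(\Gamma^2)$ and $\mathrm{gfp}(\Gamma^2)$. Hence the well-founded fixpoint has the stated properties.

Conversely, let $\sigma$ have them, and let $\sigma(T)=(x,y)$. Then $m=\Gamma(y)\le x$. Let $\beta(z')$ be $0$ if $z'\ge y$ and $1$ otherwise. On $K\times\{0,1\}$, define two equivalent systems by
$$T_1((z,c),(z',c'))=(T(z,z'),\,\beta(z')),\qquad T_2((z,c),(z',c'))=(T(z,z'),\,c\vee\beta(z')).$$
The projection onto $K$ is a homomorphism, so $\sigma(T_1)=((x,c),(y,c'))$ for some $c,c'$. Since this is a fixpoint, $c=\beta(y)=0$. By (E), $\sigma(T_2)$ is the same pair.

The closed set $\{(z,c)\mid z\le m\text{ or }c=1\}$ is an invariant of $T_2$, because $z\le m$ and $z'\ge y$ imply $T(z,z')\le m$. Hence $x\le m$, and so $x=\Gamma(y)$. Symmetrically, $y=\Gamma(x)$.

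Finally, $T^*(z,z')=z\vee T(z,z')\vee\Gamma(z')$ is equivalent to $T$ and satisfies (5). By Lemma 3, $x\le W^-$ or $x\ge W^+$. As in Theorem 2, the ordered stable pair $(x,y)$ is $(W^-,W^+)$. ∎

Instead of assuming (E), one may assume that the two-valued case is already settled. Systems on powerset lattices are the systems of crisp programs in which infinitely many rules and infinite bodies are allowed.

**Theorem 4.** *Let $\sigma$ be a natural selector.*

1. *If $\sigma$ picks the well-founded fixpoint of every system on a powerset lattice, then it does so for every system. The same holds for the Kripke–Kleene fixpoint.*
2. *On completely distributive lattices, such as the powers of $[0,1]$, $\sigma$ is determined by its values on powerset lattices.*

*Proof.* The projections of a product of systems are homomorphisms. So if $R$ is an invariant of the product of $T$ and $T'$, it relates the lower components of $\sigma(T)$ and $\sigma(T')$, and likewise the upper ones.

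(1) Given $(K,T)$, let $C$ consist of all pairs $s=(A,B)$ of subsets of $K$, ordered by inclusion in $A$ and reverse inclusion in $B$. This lattice is isomorphic to a powerset. The maps $\underline s=\bigvee A$ and $\overline s=\bigwedge B$ are monotone. Write $\langle u,v\rangle=({\downarrow}u,{\uparrow}v)$, and note that $\langle u,v\rangle\le\langle u',v'\rangle$ iff $u\le u'$ and $v\le v'$. Define a system on $C$ by
$$T'(s,t)=\langle T(\underline s,\overline t),\,T(\overline s,\underline t)\rangle .$$

Let $R=\{(z,s)\mid\underline s\le z\le\overline s\}$. Membership says that all elements of $A$ are below $z$ and all elements of $B$ are above $z$. This condition is preserved by joins and meets in $K\times C$. By the monotonicity properties of $T$, the set $R$ is an invariant of the product.

The fixpoints of $T'(\cdot,t)$ are the $\langle u,v\rangle$ with $u=T(u,\overline t)$ and $v=T(v,\underline t)$. Hence
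$$\Gamma'(t)=\langle\Gamma(\overline t),\Gamma(\underline t)\rangle,\qquad \Gamma'^2(t)=\langle\Gamma^2(\underline t),\Gamma^2(\overline t)\rangle .$$
So the well-founded fixpoint of $T'$ is $(\langle W^-,W^-\rangle,\langle W^+,W^+\rangle)$. The only element that $R$ relates to $\langle u,u\rangle$ is $u$. Therefore $\sigma(T)=(W^-,W^+)$.

Likewise, the fixpoints of $\mathcal T'$ are the pairs $(\langle u,v\rangle,\langle u',v'\rangle)$ for which $(u,v')$ and $(v,u')$ are fixpoints of $\mathcal T$. In the $\le_p$-least of them, both are the Kripke–Kleene fixpoint of $T$. We conclude as before.

(2) On the powerset of $K$, put $T'(A,A')={\downarrow}T(\bigvee A,\bigvee A')$. In a completely distributive lattice, $\bigvee\bigcap_iA_i=\bigwedge_i\bigvee A_i$ for downward closed sets $A_i$ [20]. So $\{(\bigvee A,A)\mid A\text{ downward closed}\}$ is an invariant of the product. If $\sigma(T')=(A,A')$, it follows that $\sigma(T)=(\bigvee A,\bigvee A')$. ∎

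## 7 Consequences and Limits of the Characterizations

The results above rule out several properties that one might want from a semantics. One is the coherence principle [1], by which strong negation entails default negation. Call $(L,U)$ *coherent* if $L(\neg p)\le{\sim}U(p)$ and $L(p)\le{\sim}U(\neg p)$ for every atom $p$. Kettmann et al. [17] observe that their ordered pairs cannot be coherent in the presence of contradictions. The obstacle persists for unordered pairs, and for programs whose well-founded lower bound contains no contradiction.

**Corollary 2.**

1. *In an admissible language, let $S$ satisfy (E) and (I). If $(L,U)\in S(P)$ and $L\le M\le U$ for some stable model $M$, then $(L,U)\le_p(W^-,W^+)$.*
2. *In the crisp language, no single-valued semantics satisfying (D) and (I) agrees on all strongly equivalent programs, that is, on programs with the same stable models in every context.*
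3. *In any language, no semantics satisfying (D) and (I⁻) selects a coherent pair for $\{\neg p\leftarrow1,\ p\leftarrow{\sim}p\}$.*

*Proof.* (1) By Lemmas 3 and 4, $L\le W^-$ or $L\ge W^+$. In the second case $M=W^+$, so $W^-=\Gamma(M)=M\ge L$. Thus $L\le W^-$ in both cases. Dually, $U\ge W^+$.

(2) Equivalent programs are strongly equivalent, so such a semantics satisfies (E) and is the well-founded one. The rule $p\leftarrow r\wedge{\sim}r$ never affects stable models. But adding it to $\{r\leftarrow{\sim}r\}$ changes $W^+(p)$ from $0$ to $1$.

(3) Lemma 1 gives $L(\neg p)=U(\neg p)=1$ and $L(p)={\sim}U(p)$. Coherence would give $1\le{\sim}U(p)=L(p)\le{\sim}U(\neg p)=0$. ∎

Each of the three principles is needed.

**Proposition 2.** *In the crisp language, any two of (E), (D) and (I) are satisfied by a single-valued semantics other than the well-founded one. Uniqueness also fails if (I) is weakened to (I⁻).*

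*Proof.* The Kripke–Kleene semantics satisfies (D) and (I). The constant pair $(0,1)$ satisfies (E) and (I). Both differ from the well-founded semantics on $\{p\leftarrow p\}$.

Now select $(M,M)$ if the program has exactly one stable model $M$, and the well-founded fixpoint otherwise. This satisfies (E), (D) and (I⁻) by the proof of Proposition 1, since extension is a bijection on stable models. On $\{p\leftarrow{\sim}r,\ r\leftarrow{\sim}p,\ p\leftarrow{\sim}p\}$ it makes $p$ true, whereas $W^-(p)=0$. ∎

Some condition on the language is needed too.

**Proposition 3.** *Add the connective $\mathrm{mean}(x,y)=(x+y)/2$ to the Łukasiewicz language. Then a single-valued semantics other than the well-founded one satisfies (E), (D) and (I).*

*Proof.* Let $(L_0,U_0)=(0,1)$ and $(L_{k+1},U_{k+1})=(\Gamma(U_k),\Gamma(L_k))$. This sequence is $\le_p$-increasing and bounded by the well-founded fixpoint. Select its limit $(\bigvee_kL_k,\bigwedge_kU_k)$, which is ordered.

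The limit depends only on $\Gamma$, and its components lie in every invariant. So (E) and (I) hold. By (2), a defined atom satisfies $L_{k+1}(q)=\bigvee_i[\![B_i]\!](L_{k+1},U_k)$, and symmetrically for $U_{k+1}(q)$. The negator and all connectives are continuous, so passing to the limit gives (D).

Now consider
$$p\leftarrow{\sim}s,\qquad s\leftarrow\mathrm{mean}({\sim}p,0),\qquad r\leftarrow r\oplus{\sim}p .$$
Here $\Gamma(J)(r)$ is $1$ if $J(p)<1$, and $0$ otherwise. By induction, $L_k(p)<1$ and $U_k(s)>0$ for all $k$, so the selected upper bound of $r$ is $1$. On the other hand, $W^-(p)=1-(1-W^-(p))/2$. Hence $W^-(p)=1$ and $W^+(r)=0$. ∎

By Theorem 2, this second semantics cannot be extended to all thresholds and constants without violating one of the principles.

## 8 Discussion

The closest earlier work is the classification of crisp semantics by Dix [11] and by Brass and Dix [3, 4]. They obtain the well-founded semantics as the weakest one that satisfies certain structural properties or admits certain program transformations, and they characterize the stable semantics by transformations as well. The elimination of tautologies is central there and reappears here as a case of (E). The difference lies in (I). It excludes the more precise semantics, and it applies to many-valued programs that need not have a finite normal form.

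Naturality follows Reynolds' idea of invariance under relations [21] and Plotkin's theorem that the least fixpoint is the only fixpoint operator commuting with strict continuous maps (see [24]). Strict maps single out the least element. Our homomorphisms do not, and naturality alone admits greatest fixpoints and the Kripke–Kleene semantics. The preference for falsity comes from (E).

Preservation properties of the well-founded fixpoint are known. Bogaerts and Van den Broeck [2] transfer it along surjective lattice morphisms, and Carayol and Ésik [5] prove that it satisfies the weak functorial implication of iteration theories. Theorems 3 and 4 are converses to results of this kind. The use of definable maps onto a two-element set in Lemma 2 is borrowed from tame congruence theory [14]. The relation in the proof of Theorem 4 is in the style of abstract interpretation [8].

For fuzzy programs, Kettmann, Heyninck and Strass [16] and then [17] identified particular semantics, including those of [6, 7, 19, 22, 23], with constructions of AFT. Our results complement these identifications by quantifying over all semantics. They also locate what a rival has to give up. The ultimate well-founded semantics [10], for instance, violates (E), since adding $p\leftarrow p$ to $p\leftarrow{\sim}p$ makes $p$ true.

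Several questions remain open. We have given sufficient conditions on the language and one counterexample, but no exact description of the languages in which uniqueness holds. Stable pairs are characterized as the largest semantics obeying the weak principles, not as the only one. Non-symmetric approximators and disjunctive programs are not covered. For disjunctive programs several well-founded semantics compete, and it would be useful to know whether analogous principles select one of them or exclude them all.

## References

1. Alcântara, J., Damásio, C.V., Pereira, L.M.: An encompassing framework for paraconsistent logic programs. J. Applied Logic 3 (2005)
2. Bogaerts, B., Van den Broeck, G.: Knowledge compilation of logic programs using approximation fixpoint theory. Theory Pract. Log. Program. 15 (2015)
3. Brass, S., Dix, J.: Characterizations of the disjunctive stable semantics by partial evaluation. J. Log. Program. 32 (1997)
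4. Brass, S., Dix, J.: Semantics of (disjunctive) logic programs based on partial evaluation. J. Log. Program. 40 (1999)
5. Carayol, A., Ésik, Z.: An analysis of the equational properties of the well-founded fixed point. arXiv:1511.09423
6. Cornejo, M.E., Lobo, D., Medina, J.: Syntax and semantics of multi-adjoint normal logic programming. Fuzzy Sets Syst. 345 (2018)
7. Cornejo, M.E., Lobo, D., Medina, J.: Extended multi-adjoint logic programming. Fuzzy Sets Syst. 388 (2020)
8. Cousot, P., Cousot, R.: Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. In: POPL (1977)
9. Denecker, M., Marek, V., Truszczyński, M.: Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In: Logic-Based Artificial Intelligence. Kluwer (2000)
10. Denecker, M., Marek, V., Truszczyński, M.: Ultimate approximation and its application in nonmonotonic knowledge representation systems. Inf. Comput. 192 (2004)
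11. Dix, J.: A classification theory of semantics of normal logic programs: II. Weak properties. Fundam. Inform. 22 (1995)
12. Dung, P.M., Kanchanasut, K.: A fixpoint approach to declarative semantics of logic programs. In: NACLP (1989)
13. Gelfond, M., Lifschitz, V.: The stable model semantics for logic programming. In: ICLP/SLP (1988)
14. Hobby, D., McKenzie, R.: The Structure of Finite Algebras. AMS (1988)
15. Janssen, J., Vermeir, D., Schockaert, S., De Cock, M.: Reducing fuzzy answer set programming to model finding in fuzzy logics. Theory Pract. Log. Program. 12 (2012)
16. Kettmann, P., Heyninck, J., Strass, H.: Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics. In: IJCAI (2025). Extended version arXiv:2507.11961
17. Kettmann, P., Strass, H., Heyninck, J., Spaans, J.: Paraconsistent semantics for extended fuzzy logic programs via approximation fixpoint theory. arXiv:2605.05286 (2026)
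18. Lin, F., Zhao, Y.: ASSAT: computing answer sets of a logic program by SAT solvers. Artif. Intell. 157 (2004)
19. Loyer, Y., Straccia, U.: Approximate well-founded semantics, query answering and generalized normal logic programs over lattices. Ann. Math. Artif. Intell. 55 (2009)
20. Raney, G.N.: Completely distributive complete lattices. Proc. Amer. Math. Soc. 3 (1952)
21. Reynolds, J.C.: Types, abstraction and parametric polymorphism. In: IFIP Congress (1983)
22. Sakama, C.: Extended well-founded semantics for paraconsistent logic programs. In: FGCS (1992)
23. Sakama, C., Inoue, K.: Paraconsistent stable semantics for extended disjunctive programs. J. Log. Comput. 5 (1995)
24. Simpson, A., Plotkin, G.: Complete axioms for categorical fixed-point operators. In: LICS (2000)
25. Van Gelder, A., Ross, K.A., Schlipf, J.S.: The well-founded semantics for general logic programs. J. ACM 38 (1991)
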